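# THE COST OF LIMITED TRAJECTORY REUSE IN POLICY OPTIMIZATION FROM HUMAN PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward-model-free methods for learning from human preferences recover expected return by labelling one trajectory pair many times and inverting the preference link. We study the case in which each trajectory may enter at most $D$ comparisons, but its opponents may be chosen freely and adaptively. We assume Bradley–Terry feedback, bounded returns, and one reusable reference trajectory. Uniformly over $D\ge3$, the minimax number of labels needed to evaluate a policy to accuracy $\epsilon$ is
$$\exp\Big(\Theta\Big(\log(1/\epsilon)+\frac{\log^{3/2}(1/\epsilon)}{\sqrt D}\Big)\Big).$$
Thus finite-label bias can be removed under a constant cap, but no constant cap permits a polynomial budget. The upper bound uses chains of comparisons and a Hankel-operator inequality that holds for every return distribution. The lower bound uses theta functions to construct two risky actions that every small comparison graph nearly fails to distinguish. The same law governs the cost of finding a Goldstein stationary policy.

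## 1 INTRODUCTION

A policy with high expected return can lose most of its comparisons. Zeroth-order methods for reinforcement learning from human feedback (RLHF) address this by converting the preference probability of each trajectory pair into a return difference before averaging (Zhang & Ying, 2025). Anonymous (2027) analyze this estimator for nonsmooth objectives. With $M$ labels per pair, its inversion bias is $O(M^{-1/2})$, and momentum does not remove it. Their $(\delta,\epsilon)$-stationarity guarantee consequently shows every trajectory to annotators on the order of $d\delta^{-2}\epsilon^{-2}$ times.

Better inversion reduces this repetition. Under the Bradley–Terry link, a random but unbounded number of labels gives an unbiased return difference (Chayti et al., 2026). For isolated pairs, $\Theta(\log(1/\epsilon))$ repetitions are necessary and sufficient, and no total budget compensates for fewer (Aiyer & Shao, 2026).

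Trajectory pairs need not be isolated, however. All returns lie on one scale, so a trajectory can face different opponents, which can in turn face others. The resulting graph carries information that repeated pairs do not. This matters when an episode can be reviewed only a few times, and it leads to our question:

> **If each trajectory can be shown only $D$ times, can a better choice of comparisons remove the finite-label bias, and at what cost?**

### 1.1 Contributions

- **An estimator with no bias floor.** For every $D\ge3$ and every return distribution, chains of $m$ trajectories reduce the approximation error to $e^{-\Omega(m^2D)}$.
- **A matching lower bound for all adaptive designs.** The label cost of this estimator is optimal up to a constant in the exponent. A constant cap costs $\exp(\Theta(\log^{3/2}(1/\epsilon)))$ labels. For large fixed $a$, a budget of $\epsilon^{-a}$ requires a cap of order $a^{-2}\log(1/\epsilon)$, and such a cap suffices.
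- **The same trade-off for policy optimization.** Both bounds transfer to Goldstein stationarity. The lower bound already holds in a bandit with one safe action and two risky actions.

**Notation.** Positive constants $c,C$ may change between occurrences. They depend only on the return bound $H$ and, in Theorem 5, on the Lipschitz constant $G$. The same applies to the meaning of "sufficiently small." We write
$$\Phi_D(\epsilon)=\log(1/\epsilon)+D^{-1/2}\log^{3/2}(1/\epsilon).$$

## 2 PRELIMINARIES

**Preference feedback.** Executing a policy produces an independent trajectory $\tau$ with unobserved return $r(\tau)$. The policy value is $J=\mathbb E\,r(\tau)$.

**Assumption 1.** *Returns lie in $[0,H]$, with $H$ known. Given the trajectories, labels are independent, and $\tau$ beats $\tau'$ with probability $\sigma(r(\tau)-r(\tau'))$, where $\sigma(z)=(1+e^{-z})^{-1}$.*

**Assumption 2.** *One reference trajectory, with unknown return $r_0$, may be compared any number of times.*

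Any sampled trajectory exempted from the cap can serve as the reference. A safe action with deterministic return, as in the Risky Bandit of Anonymous (2027), serves equally well and needs no exemption. Our lower bounds remain valid if the reference is withheld.

**Learners.** A learner samples trajectories and selects pairs adaptively, using past labels and private randomness. It has *cap $D$* if each non-reference trajectory enters at most $D$ comparisons. Remark 1 covers learners that also inspect the trajectories.

**Definition 1 (Label complexity).** *Let $n_D(\epsilon)$ be the least $n$ for which a learner with cap $D$ and at most $n$ labels achieves $\mathbb E|\widehat V-(J-r_0)|\le\epsilon$, for every return distribution and every $r_0$.*

Subtracting two such estimates gives the policy-value difference used by zeroth-order methods.

**Stationarity.** For policies indexed by $x\in\mathbb R^d$, let $F=-J$. The Goldstein subdifferential $\partial_\delta F(x)$ is the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$. The optimization target is $\mathbb E\operatorname{dist}(0,\partial_\delta F(\widehat x))\le\epsilon$.

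## 3 ALGORITHM

Assign each trajectory the score
$$t=\tanh\frac{r(\tau)-r_0}{2}\in[-h,h],\qquad h=\tanh(H/2)<1.$$
A *reference label* is $+1$ if the trajectory beats the reference and $-1$ otherwise. Its conditional mean is $t$.

Let $\mathcal W$ be the set of words $w=(a_1,\dots,a_j)$ with $1\le j\le m$ and $a_i\in\{0,\dots,b\}$. Each word describes a chain of comparisons.

**Algorithm 1** Chain$(\tau_0,w)$

1. Sample fresh trajectories $\tau_1,\dots,\tau_j$ from the policy.
2. For each $i$, compare $\tau_{i-1}$ with $\tau_i$. Let $B_i$ indicate that $\tau_{i-1}$ wins.
3. For each $i$, let $O_i$ be the product of $a_i$ reference labels of $\tau_i$.
4. Obtain one further reference label $O_*$ of $\tau_j$.
5. **Return** $(1+O_*)\prod_{i=1}^jB_iO_i$.

**Algorithm 2** Policy Evaluation by Chains

**Require:** Integers $m,b,N$ and a radius $K$.

1. For each $(w,w')\in\mathcal W^2$, repeat the following $N$ times. Sample a fresh $\tau$, obtain a reference label $O$, and run $X=\mathrm{Chain}(\tau,w)$ and $X'=\mathrm{Chain}(\tau,w')$. Write $\widehat{\mathbb E}_{w,w'}$ for the empirical average.
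2. For $x\in[-1,1]$ and $c\in\mathbb R^{\mathcal W}$, set
$$\widehat Q_\pm(x,c)=2\sum_wc_w\widehat{\mathbb E}_{w,w}[(1\pm O)X]-\sum_{w,w'}c_wc_{w'}\widehat{\mathbb E}_{w,w'}[(1-xO)XX'].$$
3. Set $\widehat R_\pm(x)=\max_{\|c\|_1\le K}\widehat Q_\pm(x,c)$.
4. **Return** $\widehat V=\frac14\int_{-1}^1(\widehat R_+(x)-\widehat R_-(x))\,dx$, clipped to $[-H,H]$.

The root $\tau$ enters three comparisons, and each other sampled trajectory enters at most $b+2$. Step 3 estimates $R_\pm(x)=\mathbb E[(1\pm t)^2/(1-xt)]$. These functions determine the value because
$$\frac14\int_{-1}^1(R_+-R_-)\,dx=\mathbb E\int_{-1}^1\frac{t\,dx}{1-xt}=\mathbb E\log\frac{1+t}{1-t}=J-r_0.\tag{1}$$

## 4 THEORETICAL FRAMEWORK AND COMPLEXITY

We bound the cost of Algorithm 2, give a matching hard instance, and then pass to optimization. Assumptions 1 and 2 hold throughout.

### 4.1 Accuracy of the chain estimator

**Theorem 1.** *For $D\ge3$ and sufficiently small $\epsilon$, Algorithm 2 with the parameters in Appendix B.2 has cap $D$, uses at most $\exp(C\Phi_D(\epsilon))$ labels, and satisfies $\mathbb E|\widehat V-(J-r_0)|\le\epsilon$.*

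The proof is in Appendix B. Its main step shows that the $j$th member of a chain improves the approximation by a factor $e^{-\Omega(jb)}$. The total gain is therefore quadratic in the chain length.

### 4.2 A matching lower bound

**Proposition 2.** *For every $D\ge1$ and sufficiently small $\gamma$, there are $r_0\in[0,H]$ and distributions $P_+,P_-$ on $[0,H]$ with the following properties.*

*(a) Their means are $r_0+\mu\pm g$, where $\mu,g\ge\gamma$.*

*(b) Suppose a learner with cap $D$ can sample from two actions and uses at most $\exp(c\Phi_D(\gamma))$ labels. Its transcripts under the action laws $(P_+,P_-)$ and $(P_-,P_+)$ have total variation distance at most $1/2$.*

Appendix C gives the construction. Both actions usually return $r_0$ and produce an exceptional return with probability $\gamma^{\Theta(1)}$. Telling them apart essentially requires a connected group of about $\sqrt{\log(1/\gamma)/D}$ exceptional trajectories. The cap prevents the learner from recognizing these trajectories reliably enough to assemble such a group.

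**Theorem 3.** *For all $D\ge3$ and sufficiently small $\epsilon$,*
$$c\,\Phi_D(\epsilon)\le\log n_D(\epsilon)\le C\,\Phi_D(\epsilon).$$

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take $\gamma=4\epsilon$ in Proposition 2 and evaluate the first action. Its two possible values differ by at least $8\epsilon$. Within the budget of part (b), the two expected errors therefore sum to at least $4\epsilon$, so one exceeds $\epsilon$. □

Solving for $D$ gives the following consequence.

**Corollary 4.** *For every $a\ge C$ and sufficiently small $\epsilon$, the least $D\ge3$ with $n_D(\epsilon)\le\epsilon^{-a}$ is $\Theta(1+a^{-2}\log(1/\epsilon))$.*

**Remark 1.** *Inspecting trajectories does not help when the return function is unrestricted. Let each risky action lead uniformly to one of many states, whose returns are drawn independently from that action's law and then fixed. Consider any learner that draws a bounded number of trajectories. As the number of states grows, the probability of a repeated state vanishes and the action means converge to those of $P_\pm$. Distinct states reveal nothing about their returns. The lower-bound proofs have slack, so they persist.*

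### 4.3 Goldstein stationarity and total complexity

**Theorem 5.** *Fix $G>0$. Let $D\ge3$, $d\ge1$, $0<\delta\le1$, and let $\epsilon$ be sufficiently small. Let $n^{\rm opt}$ be the least label budget with which a learner with cap $D$ guarantees $\mathbb E\operatorname{dist}(0,\partial_\delta F(\widehat x))\le\epsilon$ whenever $J$ is $G$-Lipschitz. Then*
$$c\,\Phi_D(\delta\epsilon)\le\log n^{\rm opt}\le C\,\Phi_D(\delta\epsilon/d).$$

The bounds match whenever $d$ is at most a fixed power of $1/(\delta\epsilon)$. Appendix D contains the proof.

## 5 COMPARISONS

**Table 1:** Cost of estimating an expected return difference to accuracy $\epsilon$. The first two rows apply the cited pair-level bounds to independent pairs.

| Source | Design | Cap | Total labels |
|---|---|---|---|
| Anonymous (2027) | isolated pairs | $O(\epsilon^{-2})$ | $O(\epsilon^{-4})$ |
| Chayti et al. (2026) | isolated pairs | unbounded | $O(\epsilon^{-2})$ expected |
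| Aiyer & Shao (2026) | isolated pairs | $\Theta(\log(1/\epsilon))$ | $O(\epsilon^{-2})$ expected |
| Theorem 3 | any adaptive graph, one reference | every $D\ge3$ | $\exp(\Theta(\Phi_D(\epsilon)))$ |

Aiyer & Shao (2026) study heterogeneous users and tasks, where outcomes from different contexts cannot be compared. In our model, their lower bound applies to learners that compare only against the reference. Theorem 1 shows that this impossibility disappears once sampled trajectories can face each other. Corollary 4 shows that their logarithmic cap nevertheless remains necessary for every design with a polynomial budget.

## 6 CONCLUSION

Comparing trajectories in chains removes finite-label bias under any cap $D\ge3$, and the optimal label cost is $\exp(\Theta(\Phi_D(\epsilon)))$. The results concern label complexity under the Bradley–Terry link, and we have not optimized the constants in the exponent. It remains open whether the same upper bound holds without a reusable reference, and which exponents replace $3/2$ for other links.

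## REFERENCES

S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

Anonymous. Zeroth-order momentum and adaptive methods for nonsmooth policy optimization from human preferences. Submission to ICLR, 2027.

E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons. arXiv:2602.05622, 2026.

R. Diel, S. Le Corff, and M. Lerasle. Learning the distribution of latent variables in paired comparison models with round-robin scheduling. arXiv:1707.01365, 2017.

B. Eynard and C. Kristjansen. Exact solution of the $O(n)$ model on a random lattice. *Nuclear Physics B*, 455, 1995.

U. Fidalgo Prieto and G. López Lagomasino. Nikishin systems are perfect. *Constructive Approximation*, 34:297–356, 2011.

P. Gölz, N. Haghtalab, and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? 2025.

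S. Le Corff, M. Lerasle, and E. Vernet. A Bayesian nonparametric approach for generalized Bradley–Terry models in random environment. arXiv:1808.08104, 2018.

T. Lin, Z. Zheng, and M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.

T. Maehara. Distinguishing graphs with simple spectrum by homomorphism counts. arXiv:2610.09042, 2026.

Q. Zhang and L. Ying. Zeroth-order policy gradient for reinforcement learning from human feedback without reward inference. *ICLR*, 2025.

## A RELATED WORK

**Expected utility from preferences.** Gölz et al. (2025) show that one comparison per user can fail to identify the alternative with the best average utility. Aiyer & Shao (2026), the closest predecessor, determine the required repetition through moment matching. Their likelihoods are linear in the unknown distribution. Ours have degree equal to the size of a comparison graph, which the learner chooses adaptively.

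**Sparse comparison graphs.** Diel et al. (2017) and Le Corff et al. (2018) estimate a latent strength distribution from a few games per player. Their guarantees are stated in a likelihood-based risk rather than for the mean. Maehara (2026) characterizes the information in exact homomorphism counts from graphs of degree three, a noiseless analogue of our smallest cap.

**Analytic tools.** Lemma 6 is inspired by the zero-counting theory of iterated Cauchy transforms, known as Nikishin systems (Fidalgo Prieto & López Lagomasino, 2011). We replace zero counting by a Rayleigh-quotient argument to control coefficients uniformly over measures. Step 3 of Algorithm 2 is a Ritz approximation. Elliptic parametrizations of the kernel $1/(u+v)$ go back to Zolotarev and also appear in matrix models (Eynard & Kristjansen, 1995). The only special-function result we use is the Jacobi triple product.

## B CHAIN-ESTIMATOR BOUNDS

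### B.1 Approximation by chains

Let $P$ be the law of the score, and put $d\omega=\frac12(1-t^2)\,dP$. Let $\mathcal H$ be the Hilbert space of real power series with square-summable coefficients. Write $\|\cdot\|$ for its norm and $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$.

Let $S$ be multiplication by $t$. Its adjoint $S^*$ deletes the constant coefficient and divides by $t$. Define
$$(\Gamma f)(t)=\int\frac{f(s)}{1-ts}\,d\omega(s),\qquad\text{so that}\qquad\langle\Gamma f,g\rangle=\int fg\,d\omega.$$
Thus $\Gamma$ is positive semidefinite and $S^*\Gamma=\Gamma S$. Cauchy–Schwarz gives $f(s)^2\le\|f\|^2/(1-s^2)$. Hence $\|f\|_\omega\le\|f\|$ and $\|\Gamma\|\le1$.

For $w=(a_1,\dots,a_j)$, set $V_w=\Gamma S^{a_1}\cdots\Gamma S^{a_j}$ and $f_w=V_w1$. A score $t$ beats a score $s$ with probability $\frac{(1+t)(1-s)}{2(1-ts)}$. Integrating out $\tau_j,\dots,\tau_1$ in turn therefore gives
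$$\mathbb E[\mathrm{Chain}(\tau,w)\mid\tau]=(1+t)f_w(t).\tag{2}$$

**Lemma 6.** *For integers $m,b\ge1$, set*
$$\kappa=h^{bm^2/2},\qquad\eta=(1-\sqrt h)\,\kappa^{m+1}(1+mb)^{-m}.$$
*For every $\phi\in\mathcal H$, there is $c\in\mathbb R^{\mathcal W}$ with $\|c\|_2\le\|\phi\|/\eta$ and $\|\phi-\sum_wc_wf_w\|_\omega^2\le\kappa\|\phi\|^2$.*

*Proof.* Assume $\|\phi\|=1$. Choose $c$ to minimize $\|\phi-\sum c_wf_w\|^2+\eta^2\|c\|_2^2$, and let $f=\phi-\sum c_wf_w$. Comparison with $c=0$ gives $\|f\|\le1$ and $\|c\|_2\le1/\eta$. The normal equations give
$$|\langle f,f_w\rangle|=\eta^2|c_w|\le\eta\qquad(w\in\mathcal W).\tag{3}$$
It remains to prove $\|f\|_\omega^2\le\kappa$. Starting from $g_0=f$, define for $1\le j\le m$
$$e_j=\Gamma g_{j-1},\qquad g_j=(S^*)^{jb}e_j,\qquad e_j=p_j+t^{jb}g_j.$$
Here $p_j$ is a polynomial of degree less than $jb$.

*The polynomials $p_j$ are small.* Put $\xi_j=((1+mb)^{j-1}-1)\eta$. We claim that for each $0\le i\le jb$, some word $w$ of length $j$ satisfies
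$$\|(S^*)^ie_j-V_w^*f\|\le\xi_j.\tag{4}$$
For $j=1$, take $w=(i)$. Suppose (4) holds at $j$. Taking the inner product with $1$ and using (3) bounds the $i$th coefficient of $e_j$ by $\eta+\xi_j$. Therefore
$$\|p_j\|\le mb(\eta+\xi_j)=\xi_{j+1}-\xi_j.\tag{5}$$
Write any $i\le(j+1)b$ as $a+a'$, with $0\le a\le b$ and $0\le a'\le jb$. Then
$$(S^*)^ie_{j+1}=(S^*)^a\Gamma S^{a'}g_j=(S^*)^a\Gamma(S^*)^{jb-a'}(e_j-p_j).$$
The first equality uses $S^*\Gamma=\Gamma S$, and the second uses $e_j-p_j=t^{jb}g_j$. By (4) and (5), the right side is within $\xi_{j+1}$ of $(V_w\Gamma S^a)^*f$ for some word $w$ of length $j$. This proves the claim. In particular,
$$\|p_j\|\le(1+mb)^m\eta=(1-\sqrt h)\kappa^{m+1}\qquad(j\le m).\tag{6}$$

*The Rayleigh quotient increases.* Let $\varrho(g)=\|g\|_\omega/\|g\|\le1$. Cauchy–Schwarz in the two spaces gives
$$\|g\|_\omega^2\le\|\Gamma g\|\,\|g\|,\qquad\|\Gamma g\|^2=\int g\,\Gamma g\,d\omega\le\|g\|_\omega\|\Gamma g\|_\omega.$$
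Whenever $\|g\|_\omega>0$, it follows that
$$\varrho(\Gamma g)\ge\varrho(g),\qquad\|\Gamma g\|_\omega\ge\varrho(g)^2\|g\|_\omega.\tag{7}$$

Suppose $\|f\|_\omega^2>\kappa$. We show inductively that $\varrho(g_j)>\sqrt\kappa$ and $\|g_j\|_\omega\ge\kappa^{j+1/2}$. Both hold for $j=0$. If they hold at $j-1$, then (7) gives $\|e_j\|_\omega\ge\kappa^{j+1/2}$, and
$$h^{jb}\|g_j\|_\omega\ge\|e_j-p_j\|_\omega\ge\sqrt h\,\|e_j\|_\omega.$$
The first inequality uses $|t|\le h$, and the second uses (6). Thus $\|g_j\|_\omega\ge h^{-jb/2}\|e_j\|_\omega$. Since $\|g_j\|\le\|e_j\|$, (7) also gives
$$\varrho(g_j)\ge h^{-jb/2}\varrho(g_{j-1}),$$
which completes the induction. Multiplying these inequalities yields $\varrho(g_m)>h^{-bm(m+1)/4}\sqrt\kappa\ge1$, a contradiction. □

### B.2 Proof of Theorem 1

*Proof.* Put $L=\log(1/\epsilon)$ and choose
$$b=\min\{D-2,\lfloor L\rfloor\},\qquad m=\Big\lceil2\sqrt{\frac{L}{b\log(1/h)}}\Big\rceil.$$
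Take $\kappa,\eta$ from Lemma 6, so that $\kappa\le\epsilon^2$. Set
$$K=\frac{|\mathcal W|}{\epsilon\eta},\qquad N=\big\lceil(200K^2|\mathcal W|^2/\epsilon)^2\big\rceil.$$
The cap holds because $3\le b+2\le D$.

Fix $x\in[-1,1]$ and a sign. Let $g_c=(1+t)\sum c_wf_w$ and $g^\star=(1\pm t)/(1-xt)$. Given the root, $O,X,X'$ are independent, so
$$\mathbb E\widehat Q_\pm(x,c)=\mathbb E[2(1\pm t)g_c-(1-xt)g_c^2]=R_\pm(x)-\mathbb E[(1-xt)(g_c-g^\star)^2].\tag{8}$$
The first equality uses (2), and the second completes the square.

The $i$th Taylor coefficient of $g^\star/(1+t)$ has absolute value at most $2(i+1)$. Its Taylor polynomial $\phi$ of degree $\lceil CL\rceil$ therefore satisfies $\|\phi\|\le CL^{3/2}$ and $|(1+t)\phi-g^\star|\le\epsilon$ on $[-h,h]$. Apply Lemma 6 to $\phi$. For small $\epsilon$, the resulting $c$ has $\|c\|_1\le K$. Since $(1+t)^2dP\le2e^Hd\omega$, it also satisfies $\mathbb E(g_c-g^\star)^2\le C\epsilon^2L^3$. By (8),
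$$0\le R_\pm(x)-\max_{\|c\|_1\le K}\mathbb E\widehat Q_\pm(x,c)\le C\epsilon^2L^3\le\epsilon/2.$$

Let $\Xi$ be the largest error among the empirical averages of $X$, $OX$, $XX'$, and $OXX'$. There are at most $4|\mathcal W|^2$ averages, and each variable is bounded by $4$. Hence $\mathbb E\Xi\le16|\mathcal W|^2/\sqrt N$. Uniformly in $x$ and $\|c\|_1\le K$, we have $|\widehat Q_\pm-\mathbb E\widehat Q_\pm|\le6K^2\Xi$. Identity (1) now gives
$$\mathbb E|\widehat V-(J-r_0)|\le\epsilon/2+96K^2|\mathcal W|^2/\sqrt N\le\epsilon.$$

The algorithm uses at most $N|\mathcal W|^2(2m+1)(b+2)$ labels. Since $|\mathcal W|\le(b+2)^m$ and $\log(1/\eta)\le Cm^3b$, the logarithm of this count is at most $C(L+m^3b)$. Finally, $m\le C\sqrt{L/b}$ and $b\ge\min\{D/3,L/2\}$, so $m^3b\le C\Phi_D(\epsilon)$. □

## C MATCHING EXAMPLES FOR ARBITRARY DESIGNS

### C.1 The return distributions

Fix $\beta\ge4$, and put $\rho=e^{-\beta/2}$, $q=\rho^2$, and $z=e^{i\theta}$. The Jacobi triple product gives
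$$A(\theta):=\sum_{n\in\mathbb Z}\rho^{n^2}z^n=\prod_{n\ge1}(1-\rho^{2n})(1+\rho^{2n-1}z)(1+\rho^{2n-1}/z),$$
$$T(\theta):=\sum_{n\in\mathbb Z}(-1)^nq^{n^2}z^n=\prod_{n\ge1}(1-q^{2n})(1-q^{2n-1}z)(1-q^{2n-1}/z).$$
The function $u(\theta)=A(\theta)/A(\theta+\pi)$ is even and positive on $\mathbb R$, and $u(\theta+\pi)=1/u(\theta)$. Choose $\beta$, depending only on $H$, so large that $|\log u|\le H/2$ on $\mathbb R$. Assign to the angle $\theta$ the return $H/2+\log u(\theta)$. The reference has angle $\pi$, so $r_0=H/2-\log u(0)<H/2$.

An angle $\theta$ beats an angle $\varphi$ with probability
$$p(\theta,\varphi)=\frac{u(\theta)}{u(\theta)+u(\varphi)}=\frac{A(\theta)A(\varphi+\pi)}{2T(\theta+\varphi)T(\theta-\varphi)}.\tag{9}$$
For the second equality, expand $A(\theta)A(\varphi+\pi)+A(\theta+\pi)A(\varphi)$. Only pairs of indices with equal parity survive. Writing them as $j+l$ and $j-l$ factors the sum.

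Let $\Lambda=2\pi\mathbb Z+i\beta\mathbb Z$. The zeros of $T$ are simple and lie at $2\pi\mathbb Z+i\beta(2\mathbb Z+1)$. Also, $A(\theta+i\beta)=\rho^{-1}z^{-1}A(\theta)$, so $p$ has periods $2\pi$ and $2i\beta$ in each variable. Applying (9) on a compact period domain gives
$$|p(\theta,\varphi)|\le\frac{C}{\operatorname{dist}(\theta+\varphi,\Lambda)\operatorname{dist}(\theta-\varphi,\Lambda)}.\tag{10}$$

Next define
$$W(\theta)=\prod_{n\ge0}(1-q^nz^2)(1-q^nz^{-2}).$$
This function is entire, even, $\pi$-periodic, and nonnegative on $\mathbb R$. Its zero set is $\Lambda/2$. Bounding each factor separately gives
$$|W(\theta)|\le\exp\big(C(1+|\operatorname{Im}\theta|)^2\big).\tag{11}$$
Let $Z$ be the average of $W^{2D}$ over a real period. Jensen's inequality and boundedness give $c^D\le Z\le C^D$. For an odd positive integer $k$, set
$$d\nu_\pm=\frac{W(\theta)^{2D}}{Z}(1\pm\cos k\theta)\,\frac{d\theta}{2\pi}.$$
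The symmetry $\theta\mapsto\theta+\pi$ shows that these are probability measures and that $\int\log u\,d\nu_\pm=\pm g_0$ for some $g_0$.

**Lemma 7.** *If $k\ge CD$, then $g_0\ge e^{-\beta k}$.*

*Proof.* Regard $u$ and $W$ as functions of $z$. Evenness in $\theta$ gives
$$Zg_0=\frac1{2\pi i}\oint_{|z|=1}(\log u)\,W^{2D}z^{k-1}\,dz.$$
By the product formula, $\log u$ equals
$$\log\frac{z+\rho}{z-\rho}=\int_{-\rho}^\rho\frac{dx}{z-x}$$
plus a function holomorphic on $\rho^3<|z|<1/\rho$. Shrink the contour to $|z|=\rho^{5/2}$, keeping the two slits along the real axis. The jump across the slits contributes
$$\int_{\rho^{5/2}<|x|<\rho}W^{2D}x^{k-1}\,dx.$$
This integrand is nonnegative, since $W$ is real there and $k-1$ is even. The interval $[\rho^{7/4},\rho^{5/4}]$ contains no zero of $W$, so it contributes at least $c^D\rho^{7k/4}$. The inner circle contributes at most $C^D\rho^{5k/2}$ in absolute value. Dividing by $Z\le C^D$ gives $g_0\ge\rho^{2k}$ when $k\ge CD$. □

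### C.2 Cancellation of odd frequencies

For $\theta\in\mathbb C^v$, let $\Delta(\theta)$ be the least distance from $\Lambda$ among the numbers $2\theta_a$ and $\theta_a\pm\theta_b$ with $a\ne b$. Call $\theta$ *regular* if $\Delta(\theta)>0$. Call a direction $\xi$ *generic* if all $\xi_a$ and $\xi_a\pm\xi_b$ with $a\ne b$ are nonzero.

A function $\Psi$ is *admissible* if it has two properties.

1. It is holomorphic on the regular set and $2\pi$-periodic in each variable.
2. For every nonempty set $U$ of coordinates and every $o\in(\Lambda/2)^U$, the value $\Psi(o+\lambda\xi,\theta_{U^c})$ stays bounded as $\lambda\to0$. The bound is uniform on compact sets of generic $\xi$ and regular $\theta_{U^c}$.

**Lemma 8.** *Let $\Psi$ be admissible. For regular $\theta'=(\theta_2,\dots,\theta_v)$, the nonremovable singularities in $\theta_1$ have the form $\varsigma\theta_j+\lambda_0$, with $\varsigma=\pm1$, $j\ge2$, and $\lambda_0\in\Lambda$. The residue at each such point is an admissible function of $\theta'$.*

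*Proof.* The only other possible singularities lie in $\Lambda/2$. They are removable by property 2 with $U=\{1\}$. A residue is an integral over a small circle, so it inherits property 1.

To check property 2, fix $U\subseteq\{2,\dots,v\}$ and $o$. If $j\notin U$, use a circle of small fixed radius. On this circle the coordinates outside $U$, including $\theta_1$, stay in a compact regular set. The integral is therefore bounded.

If $j\in U$, use the circle
$$\theta_1=(\varsigma o_j+\lambda_0)+\lambda(\varsigma\xi_j+\zeta),\qquad|\zeta|=r.$$
For small fixed $r$, it encloses no other singularity, and the direction $(\varsigma\xi_j+\zeta,\xi)$ is generic. Property 2 for $U\cup\{1\}$ bounds the integrand, so the residue is $O(|\lambda|)$. □

**Lemma 9.** *Let $1\le v\le m$ and $R\in\{0,\dots,m\}$. Let $y$ have $v$ distinct coordinates in $\{1/m^2,\dots,m/m^2\}$. Let $s\in\mathbb Z^v$ have odd coordinate sum and $\|s\|_1\le m$. Put $\eta_v=4^{-v}m^{-2}$. Suppose $\Psi$ is admissible and*
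$$|\Psi(\theta)|\le B\,e^{-k\langle s,\operatorname{Im}\theta-y\rangle}\quad\text{whenever }\Delta(\theta)\ge\eta_v\text{ and }\|\operatorname{Im}\theta-y\|_\infty\le(R+2v)\beta.\tag{12}$$
*Then the average of $\Psi$ over the torus $\operatorname{Im}\theta=y$ has absolute value at most*
$$B\,(2m^2e^{k/m})^{v-1}e^{-k\beta R}.$$

*Proof.* We use induction on $v$. Since the coordinate sum is odd, we may relabel so that $s_1\ne0$. Move the contour of $\theta_1$ to height $y_1+\operatorname{sign}(s_1)R\beta$. Both the original and the shifted torus have $\Delta\ge m^{-2}$. By (12), the shifted average is at most $Be^{-k\beta R}$. When $v=1$, Lemma 8 shows that no residues occur, and we are done.

For $v>1$, the shift crosses at most $2(v-1)R$ singularities modulo $2\pi$. They lie at distinct heights determined by $y$. Fix one of them, $\theta_1=\varsigma\theta_j+\lambda_0$, and let $\Psi'$ be its residue. Its height is $y_1+\operatorname{sign}(s_1)x$ with $0<x<R\beta$. Put $\ell=\lfloor x/\beta\rfloor$ and $R'=R-\ell$.

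Obtain $y'$ by deleting $y_1$. Obtain $s'$ by deleting $s_1$ and replacing $s_j$ with $s_j+\varsigma s_1$. Then $s'$ has odd sum and $\|s'\|_1\le m$.

Suppose $\Delta(\theta')\ge\eta_{v-1}$ and $\|\operatorname{Im}\theta'-y'\|_\infty\le(R'+2v-2)\beta$. Compute $\Psi'(\theta')$ on the circle of radius $\eta_v=\eta_{v-1}/4$. This circle encloses no other singularity. On it, $\Delta(\theta)\ge\eta_v$ and
$$|\operatorname{Im}\theta_1-y_1|\le x+(R'+2v-2)\beta+\eta_v\le(R+2v)\beta.$$
Hence
$$|\Psi'(\theta')|\le Be^{k|s_1|(\eta_v-x)}e^{-k\langle s',\operatorname{Im}\theta'-y'\rangle}\le Be^{k/m}e^{-k\beta\ell}e^{-k\langle s',\operatorname{Im}\theta'-y'\rangle}.$$
The first inequality applies (12) on the circle. The second uses $1\le|s_1|\le m$.

By Lemma 8, the induction hypothesis applies to $\Psi'$. It bounds the average of $\Psi'$ by $Be^{k/m}(2m^2e^{k/m})^{v-2}e^{-k\beta R}$. Adding at most $2m(m-1)$ such terms to the shifted average proves the lemma. □

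We now apply this to comparison graphs. Consider $v\le m$ trajectories, each in at most $D$ comparisons with one another or with angle $\pi$. Repeated pairs are allowed. Fix the outcomes, and let $\Pi(\theta)$ be the product of their probabilities (9). For signs $\chi_1,\dots,\chi_v$, define
$$I_\pm=\int\Pi(\theta)\prod_{a=1}^vd\nu_{\pm\chi_a}(\theta_a).$$

**Lemma 10.** *If $k\ge Cm^2D$, then $|I_+-I_-|\le e^{-km}$.*

*Proof.* Expand $\prod_a(1\pm\chi_a\cos k\theta_a)$. Terms with an even number of cosines cancel in $I_+-I_-$. What remains is a combination, with total absolute coefficient $2^v$, of real-torus averages of
$$\Psi(\theta)=e^{ik\langle s,\theta\rangle}\,\Pi(\theta)\prod_a\frac{W(\theta_a)^{2D}}Z,$$
where $s\in\{0,\pm1\}^v$ has odd sum.

By (10), every factor of $\Pi$ is at most $C\Delta(\theta)^{-2}$. This includes comparisons with angle $\pi$, because $\operatorname{dist}(\theta_a\pm\pi,\Lambda)\ge\frac12\operatorname{dist}(2\theta_a,\Lambda)$. In the limit of property 2, at most $D|U|$ factors involve $U$. Each is $O(|\lambda|^{-2})$, and the others are bounded. The weights contribute $O(|\lambda|^{2D|U|})$. Thus $\Psi$ is admissible.

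By (9), $\Psi$ is holomorphic for $\|\operatorname{Im}\theta\|_\infty<\beta/2$. We may therefore move the real torus to the heights $y_a=a/m^2$.

Take $R=m$. In the region of (12), each of the at most $mD$ comparison factors is at most $e^{Cm}$. By (11), the weights contribute at most $e^{Cm^3D}$. Since $|\langle s,y\rangle|\le1$, condition (12) holds with $B=e^{k+Cm^3D}$. Consequently,
$$|I_+-I_-|\le2^m(2m^2)^m\exp(Cm^3D+2k-\beta km)\le e^{-km}.$$
The first inequality is Lemma 9. The second uses $\beta\ge4$ and $k\ge Cm^2D$ with a sufficiently large constant. □

### C.3 Proof of Proposition 2

*Proof.* Let $k$ be the largest odd integer at most $\log(1/\gamma)/(\beta+1)$. Put $m=\lfloor\sqrt{k/(C_0D)}\rfloor$, with $C_0$ sufficiently large. A learner using $n$ labels compares at most $2n$ sampled trajectories.

*The case $m=0$.* Here $\Phi_D(\gamma)\le C\log(1/\gamma)$. Take $r_0=0$, and let $P_\pm$ put mass $\frac12\pm\gamma/H$ on $H$ and the rest on $0$. Then $\mu=H/2$ and $g=\gamma$. Coupling the returns bounds the total variation distance by $4n\gamma/H$, which suffices.

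*The case $m\ge1$.* Put $\alpha=e^{-k}$. Under $P_\pm$, a trajectory is *exceptional* with probability $\alpha$, and its angle then has law $\nu_\pm$. Otherwise its angle is $\pi$. Thus $\mu=\alpha\log u(0)$ and $g=\alpha g_0$. Lemma 7 gives (a) for small $\gamma$.

For (b), condition on the learner's private randomness. A fixed transcript $\mathcal O$ then determines the actions and a comparison graph on the sampled trajectories, with maximum degree at most $D$. Given the returns, the probability of $\mathcal O$ is the product of its label probabilities. Each of these lies in $[p_0,1]$, where $p_0=\sigma(-H)$. Let $E$ be the set of exceptional trajectories.

We first exclude large components of the graph induced on $E$. For any set $Y$ of $m+1$ vertices,
$$\mathbb P_\pm(\mathcal O,\,Y\subseteq E)\le(\alpha p_0^{-D})^{m+1}\,\mathbb P_\pm(\mathcal O).$$
To see this, let $M$ be the expected product of the label probabilities that do not involve $Y$. The left side is at most $\alpha^{m+1}M$, while $\mathbb P_\pm(\mathcal O)\ge p_0^{D(m+1)}M$.

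Every connected set of $m+1$ vertices is traced by a walk of length $2m$, so there are at most $2nD^{2m}$ such sets. Summing over them and over transcripts, the probability that $E$ has a component with more than $m$ vertices is at most
$$2nD^{2m}(\alpha p_0^{-D})^{m+1}\le ne^{-km/2}.\tag{13}$$
The inequality uses $k\ge C_0D$.

Now fix $(\mathcal O,E)$ with no such component. Every trajectory outside $E$ has angle $\pi$. Hence $\mathbb P_\pm(\mathcal O,E)$ is a factor common to both hypotheses, multiplied by one integral $I_\pm$ for each component. Lemma 10 and $I_+\ge p_0^{mD}$ give $I_-/I_+\ge1-e^{-km/2}$. There are at most $2n$ components, so
$$\mathbb P_-(\mathcal O,E)\ge(1-2ne^{-km/2})\,\mathbb P_+(\mathcal O,E).$$
Together with (13), this bounds the total variation distance by $3ne^{-km/2}$. Since $m\ge1$, the choices of $k$ and $m$ give $km\ge c\Phi_D(\gamma)$. This proves (b). □

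## D PROOF OF THEOREM 5

*Proof. Upper bound.* We use the smoothing argument of Lin et al. (2022), allowing bias as in Anonymous (2027, Appendix H). Let $F_\delta$ be the average of $F$ over a ball of radius $\delta$. Its gradient is $\ell$-Lipschitz with $\ell=C\sqrt d\,G/\delta$. For $U$ uniform on the unit sphere,
$$\nabla F_\delta(x)=\frac d{2\delta}\mathbb E\big[(F(x+\delta U)-F(x-\delta U))U\big]\in\partial_\delta F(x).$$
Evaluate the policies $x\pm\delta U$ by Theorem 1 with accuracy $\delta\epsilon/(2d)$, and set
$$\widehat g=-\frac d{2\delta}(\widehat V^+-\widehat V^-)U.$$
This estimate has bias at most $\epsilon/2$ and norm at most $Q=dH/\delta$.

Run $x_{i+1}=x_i-\alpha\widehat g_i$ for $T$ steps and output a uniformly chosen iterate $\widehat x$. Summing the smooth descent inequality gives
$$\mathbb E\|\nabla F_\delta(\widehat x)\|^2\le\frac{2H}{\alpha T}+\frac{\epsilon^2}4+\ell\alpha Q^2.$$
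The choices $\alpha=\epsilon^2/(4\ell Q^2)$ and $T=\lceil16\ell Q^2H/\epsilon^4\rceil$ make this at most $\epsilon^2$, which gives the stationarity guarantee. Since $T$ is polynomial in $d/(\delta\epsilon)$, the total cost is at most $\exp(C\Phi_D(\delta\epsilon/d))$.

*Lower bound.* Put $a=32\delta\epsilon$ and apply Proposition 2 with $\gamma=4a$. The two risky actions have laws $(P_\chi,P_{-\chi})$ for an unknown sign $\chi$, and a safe action returns $r_0$.

Write $\vartheta=x_1/(4\delta)$, where $x_1$ is the first coordinate of $x$. The policy selects the two risky actions with probabilities
$$\frac14+\frac a{2\mu}\sin\vartheta\pm\frac a{2g}\cos\vartheta,$$
and selects the safe action otherwise. Both probabilities lie in $[0,\frac12]$ because $\mu,g\ge4a$. The objective and its gradient are
$$J_\chi(x)=r_0+\frac\mu2+a(\sin\vartheta+\chi\cos\vartheta),\qquad\nabla J_\chi(x)=8\epsilon(\cos\vartheta-\chi\sin\vartheta)\,\mathbf e_1.$$
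For small $\epsilon$, this objective is $G$-Lipschitz.

At every $x$, one of the two signs satisfies $|\cos\vartheta-\chi\sin\vartheta|\ge1$. Within distance $\delta$ of $x$, the expression changes by at most $\sqrt2/4$. It therefore keeps its sign, and
$$\operatorname{dist}(0,\partial_\delta F_+(x))+\operatorname{dist}(0,\partial_\delta F_-(x))\ge5\epsilon\qquad\text{for every }x.$$
A learner for this policy family can be simulated by one that samples the actions directly. Within the budget of Proposition 2(b), its two output laws therefore have total variation distance at most $1/2$. The two expected distances then sum to at least $5\epsilon/2$, so one exceeds $\epsilon$. Hence $\log n^{\rm opt}\ge c\Phi_D(\delta\epsilon)$. □
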